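# One Label per Episode: Minimax Regret in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning agent is often told only whether an episode succeeded. Chatterji, Pacchiano, Bartlett and Jordan model this with one logistic label per trajectory. They obtain $\sqrt K$ regret over $K$ episodes with an intractable algorithm, and $K^{2/3}$ regret in polynomial time under an explorability assumption. We close this gap without that assumption. For $S$ states, $A$ actions, horizon $H$, unknown transitions and $d$-dimensional additive features, we give a polynomial-time algorithm with regret $\tilde O\big(\sqrt{(d\min\{d,H\}+SA)K}\big)$, plus a term polylogarithmic in $K$. The leading term is minimax optimal up to logarithms and does not depend on the curvature of the logistic link. Our starting point is a device from bandits on social networks: once a vertex of a confidence polytope is fixed, an exponentially large optimistic problem decouples.

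## 1 Introduction

Reinforcement learning usually assumes a reward at every step. In many tasks, only the finished attempt can be judged: a proof is accepted, or a user approves a dialogue. Chatterji et al. [6] formalize this as *once-per-episode feedback*. Each step contributes a feature vector, and the episode succeeds with a probability that is a logistic function of their sum. The learner wants to maximize the probability of success.

Their results leave a gap between statistics and computation. Optimism gives regret of order $\sqrt K$, but requires planning with a bonus that depends on the entire trajectory. Their polynomial-time algorithm has regret of order $K^{2/3}$, and it assumes that every direction in feature space can be excited by some policy. *Can a polynomial-time learner achieve $\sqrt K$ regret?*

There are two difficulties. First, *uncertainty couples the steps*. The learner may know the score of a trajectory well while knowing little about any of its steps, so per-step bonuses are too large. Second, *the objective is not linear*. The value of a policy is neither convex nor concave in the unknown parameter, and optimal policies depend on the history. The usual analysis of Thompson sampling therefore does not apply.

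Maniu, Ioannidis and Cautis [14] meet the first difficulty when recommending items to many users at once. They use the $L_1$ confidence set of Dani et al. [7], and observe that at each of its few vertices the joint problem separates across users. We let the steps of an episode play the role of the users. A fixed vertex turns the bonus into a function of one running sum, which dynamic programming can track. This leads to the following results.

- A deterministic polynomial-time algorithm, VertexRL, has $\sqrt K$ regret with no explorability assumption (Theorem 1).
- A randomized refinement, GaussRL, has leading term $\tilde O\big(\sqrt{(d\min\{d,H\}+SA)K}\big)$ (Theorem 2). This also improves on the leading term of the intractable algorithm in [6].
- No algorithm, efficient or not, improves this term by more than logarithmic factors (Theorem 3).

To our knowledge, these are the first polynomial-time algorithms with worst-case $\sqrt K$ regret for this problem.

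Sec. 2 reviews earlier work and Sec. 3 defines the model. Sec. 4 builds a planner that both algorithms share. Secs. 5–7 state the three theorems, which are proved in the appendices.

## 2 Related Work

The closest work is [6], from which we take the model and the idea of planning over discretized running sums. Kausik et al. [13] study more general history-dependent rewards through optimism, with a focus on statistical guarantees.

A neighbouring line of work has trajectory-level feedback but an *additive* objective. Efroni et al. [9] observe the sum of the rewards, and use Thompson sampling to avoid an intractable optimistic step. Randomization also yields efficient algorithms for linear MDPs [5], preferences [17] and binary segment feedback [8]. These analyses use the linearity of a policy's value in the reward parameter. For sum feedback, Zhang et al. [19] reach leading term $\tilde O(\sqrt{SAH^3K})$ without a polynomial running time. We recover that rate in polynomial time.

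Several of our tools are borrowed. The invariant that compares estimated and true policy gaps comes from contextual bandits [2, 15]. Our handling of transitions adapts the variance argument of Azar et al. [4]. Self-concordance and a warm-up that fixes the regression weights are standard in logistic bandits [10, 11]. Wagenmaker et al. [16] use Gaussian widths to design experiments in linear bandits. Gopalan [12] recently obtained minimax regret for linear bandits from a linear optimization oracle. The last two works concern linear objectives over a known action set.

## 3 Problem Formulation

### 3.1 Episodes and labels

An MDP has $S$ states, $A$ actions, a fixed initial state and an unknown kernel $P(\cdot\mid s,a)$. An episode produces a trajectory $\tau=(s_1,a_1,\dots,s_H,a_H,s_{H+1})$. A random initial state is handled by adding a step, and step-dependent kernels by including the step in the state. The features are known and additive:
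$$\phi(\tau)=\sum_{h=1}^H\phi_h(s_h,a_h)\in\mathbb R^d,\qquad \|\phi_h(s,a)\|\le1,\qquad\|\phi(\tau)\|\le 1 .$$

The learner sees $\tau$ and one label $y\in[0,1]$, drawn afresh from a law that depends only on $\tau$. For an unknown $w_*$ with $\|w_*\|\le B$, where $B\ge1$ is known,
$$\mathbf E[y\mid\tau]=F(\tau):=\mu(\langle w_*,\phi(\tau)\rangle),\qquad \mathrm{Var}(y\mid\tau)\le\mu'(\langle w_*,\phi(\tau)\rangle).$$
The known link $\mu$ satisfies $0<\mu'\le1$ and $|\mu''|\le\mu'$ on $\mathbb R$. We write $\nu$ for an antiderivative of $\mu$, and set
$$\kappa=\max_{|z|\le B}1/\mu'(z),\qquad m=\min\{d,H\}.$$
Binary labels with $\mu(z)=1/(1+e^{-z})$ give the model of [6]. The identity link gives sum feedback.

### 3.2 Learning setting

A policy maps histories to actions, and $\mathbf E_\pi$ denotes expectation over its trajectory under $P$. Deterministic policies suffice. The gap of a policy, and the regret of a learner that plays $\pi_1,\dots,\pi_K$, are
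$$R(\pi)=\max_{\pi'}\mathbf E_{\pi'}F-\mathbf E_\pi F,\qquad \mathrm{Reg}(K)=\sum_{k=1}^KR(\pi_k).$$

We assume $\kappa\le K$, since our upper bounds are otherwise trivial. "Polynomial" means polynomial in $S,A,H,d,B,K$ and $\ln(1/\delta)$, where $\delta$ is the failure probability. We count arithmetic operations and evaluations of the link. Convex programs are treated as solved exactly, as inverse-polynomial accuracy changes only constants.

The letter $C$ denotes absolute constants that do not depend on the tuning constants $C_0,C_1,C_2$. Let $L=C_0\ln(2SAHdBK/\delta)$. We fix $C_0$ last. It is large enough that the polynomially bounded quantities below have logarithm at most $L$, and that our polynomially many failure events, each of probability $O(e^{-L})$, have total probability at most $\delta$. "With high probability" means outside these events.

We write $\|x\|_\Sigma^2=x^\top\Sigma x$ and use two standard facts.

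**(F1)** If $Y_1,\dots,Y_n\in[0,c]$ are adapted, then $\sum_k\mathbf E[Y_k\mid\text{past}]\le2\sum_kY_k+2cL$ with probability at least $1-e^{-L}$.

**(F2)** If $\Sigma_1\succ0$ and $\Sigma_{k+1}=\Sigma_k+v_kv_k^\top$, then $\sum_{k\le n}\min\{1,\|v_k\|^2_{\Sigma_k^{-1}}\}\le2\ln(\det\Sigma_{n+1}/\det\Sigma_1)$ [1]. In our uses, this is at most $2dL$.

### 3.3 Relationship to linear bandits

Given a design matrix $\Sigma$, the uncertainty about a trajectory is measured by $\|\phi(\tau)\|_{\Sigma^{-1}}$. Maximizing it is NP-hard even with one state and $\Sigma=I$. Indeed, if step $h$ chooses a sign for the scaled, oriented incidence vector of vertex $h$ of a graph, the problem is Max-Cut.

The polytope $\{x:\|\Sigma^{1/2}x\|_1\le\lambda\}$ has vertices $\pm x_i$, where $x_i=\lambda\Sigma^{-1/2}\mathbf e_i$. In [14], each vertex is added to the parameter estimate, and linearity makes the best one optimistic. That argument fails for a nonlinear link. We use the vertices in a squared bonus instead. Since $\lambda^2\|\phi\|^2_{\Sigma^{-1}}=\sum_i\langle x_i,\phi\rangle^2$, every policy satisfies
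$$\mathbf E_\pi\min\{1,\lambda^2\|\phi\|_{\Sigma^{-1}}^2\}\le d\,\max_{i\le d}\ \mathbf E_\pi\min\{1,\langle x_i,\phi\rangle^2\}.\tag{1}$$
The maximum is outside the expectation. A vertex can thus be chosen before the episode starts, after which $\langle x_i,\phi(\tau)\rangle$ is a sum over steps.

## 4 Planning with a Trajectory Bonus

### 4.1 Surrogates

Both algorithms run in phases with accuracy $\epsilon=1,\frac12,\frac14,\dots$. Each phase plans with a fixed *surrogate* $f(\tau)\in[0,1]$ in place of $F$. Its gaps are $G(\pi)=\max_{\pi'}\mathbf E_{\pi'}f-\mathbf E_\pi f$. We call $f$ *$\epsilon$-faithful* if
$$\tfrac12(\epsilon+G(\pi))\le\epsilon+R(\pi)\le2(\epsilon+G(\pi))\quad\text{for all }\pi.\tag{2}$$
The surrogate $f=0$ is $1$-faithful.

Given an estimate $v$, round each $\langle v,\phi_h(s_h,a_h)\rangle$ to the nearest multiple of $\epsilon/(32H)$, and let $z(\tau)$ be the sum. Define $f_{v,\epsilon}(\tau)$ as $\mu(z(\tau))$ clipped to $[0,1]$. All our estimates will have polynomially bounded norm, so the partial sums of $z$ take polynomially many values.

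**Lemma 1.** *Suppose that $f$ is $\epsilon$-faithful and that, for all $\pi$,*
$$\mathbf E_\pi\min\Big\{1,\frac{(\mu(\langle v,\phi\rangle)-F)^2}{\epsilon}\Big\}\le\frac{\epsilon+G(\pi)}{256}.\tag{3}$$
*Then $f_{v,\epsilon}$ is $\epsilon/2$-faithful.*

*Proof.* Put $f'=f_{v,\epsilon}$ and $\epsilon'=\epsilon/2$, and let $G'$ be the gaps of $f'$. Rounding costs at most $\epsilon/32$. Also $\min\{1,x\}\le\epsilon/32+8\min\{1,x^2/\epsilon\}$ for $x\ge0$. By (3) and (2),
$$\mathbf E_\pi|f'-F|\le\frac\epsilon{16}+\frac{\epsilon+G(\pi)}{32}\le\frac{\epsilon'+R(\pi)}4 .$$
Applying this to $\pi$ and to an optimal policy for $F$ gives $R(\pi)\le G'(\pi)+\epsilon'/2+R(\pi)/4$. Applying it to $\pi$ and to an optimal policy for $f'$ gives $G'(\pi)\le\frac54R(\pi)+\epsilon'/2$. These imply (2) for $f'$ and $\epsilon'$. ∎

### 4.2 Stages

A *stage* is a run of $n$ episodes with fixed $f$, $\epsilon$ and weight $M\ge1$. Before episode $k$, we form a finite list $\mathcal B_k$ of bonuses $b(\tau)\in[0,1]$. Labels are not read until the stage ends. Conditionally on all trajectories and lists of the stage, its labels are therefore independent, with the laws of Sec. 3.1.

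Let $N(s,a)$ and $\hat P$ be the visit counts and the empirical kernel from the earlier episodes *of the current stage*. For a policy $\pi$ and a bonus $b$, define functions of the history by
$$\bar V_{H+1}=f+Mb,\qquad \bar V_h=\min\Big\{1+M,\ \hat P\bar V_{h+1}+\frac{\gamma}{N(s_h,a_h)}\Big\},\qquad\gamma=\frac{2L}\epsilon+16MSHL.\tag{4}$$
Here $a_h$ is the action of $\pi$, and $\hat P$ averages over the next state. If $N(s_h,a_h)=0$, then $\bar V_h=1+M$. Episode $k$ selects a pair $(\pi_k,b_k)$, with $b_k\in\mathcal B_k$, that maximizes $\bar V_1$ to within $\epsilon$, and plays $\pi_k$.

To measure how much bonus is available to nearly optimal policies, set
$$W(b)=\max_\pi\big(M\,\mathbf E_\pi b-2G(\pi)\big)\in[0,M],\qquad W_k=\max_{b\in\mathcal B_k}W(b).$$

**Lemma 2.** *Let $n\ge n_0(M):=L^2\big(SA/\epsilon^2+MS^2AH/\epsilon\big)$ be polynomially bounded. With high probability,*
$$\sum_{k=1}^n\big(W_k+G(\pi_k)\big)\le3M\sum_{k=1}^n\mathbf E_{\pi_k}b_k+C\epsilon n .$$

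The proof is in Appendix A. A stage that collects little bonus thus has small surrogate regret. It also certifies that no good policy could have collected much more.

### 4.3 An efficient solver

**Lemma 3.** *Suppose that $\mathcal B_k$ has polynomial size. Suppose also that each bonus is an efficiently computable function of at most two linear forms of $\phi(\tau)$, and that the norms of these forms and the Lipschitz constant of the function are polynomially bounded. Then $(\pi_k,b_k)$ can be computed in polynomial time.*

*Proof.* Fix $b$. Round the per-step terms of its linear forms to an inverse-polynomial grid, so that $Mb$ changes by at most $\epsilon/2$. By (4), $\bar V_1$ then changes by at most $\epsilon/2$ for every policy.

The terminal value now depends on at most three running sums, including that of $f$. Each takes polynomially many values. Recursion (4) is monotone in $\bar V_{h+1}$, so backward induction over the step, the state and these sums maximizes it over all history-dependent policies. Repeat for each $b\in\mathcal B_k$ and keep the best pair. ∎

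## 5 The VertexRL Algorithm

### 5.1 Algorithm overview

Write $\phi_k=\phi(\tau_k)$ for the features of episode $k$ of a stage, and let $\beta=3\kappa\sqrt{dL}$.

> **VertexStage$(M,\lambda)$**, for $\lambda\ge1$.
> 1. Set $\Sigma_1=I/B^2$ and $n=\lceil n_0(M)+M\lambda^2dL/\epsilon\rceil$.
> 2. For $k=1,\dots,n$, play as in Sec. 4.2 with the $d$ bonuses $\min\{1,\langle\lambda\Sigma_k^{-1/2}\mathbf e_i,\phi(\tau)\rangle^2\}$. Then set $\Sigma_{k+1}=\Sigma_k+\phi_k\phi_k^\top$.
> 3. Return $\Sigma=\Sigma_{n+1}$ and a minimizer $u$ of $\sum_k[\nu(\langle u,\phi_k\rangle)-y_k\langle u,\phi_k\rangle]$ over $\|u\|\le B$.

> **Algorithm 1: VertexRL.** Start with $f=0$. For $\epsilon=1,\frac12,\dots$, run VertexStage$(C_1d,\ \beta/\sqrt\epsilon)$ and set $f\leftarrow f_{u,\epsilon}$. Stop after $K$ episodes.

### 5.2 Regret

**Lemma 4.** *With high probability, VertexStage$(M,\lambda)$ satisfies:*

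*(a) $\sum_kG(\pi_k)\le C\epsilon n$;*

*(b) $\mathbf E_\pi\min\{1,\lambda^2\|\phi\|^2_{\Sigma^{-1}}\}\le \frac{Cd}M(\epsilon+G(\pi))$ for every $\pi$;*

*(c) $\|u-w_*\|_\Sigma\le\beta$.*

*Proof.* We have $b_k(\tau_k)\le\lambda^2\min\{1,\|\phi_k\|^2_{\Sigma_k^{-1}}\}$. By (F1) and (F2), $M\sum_k\mathbf E_{\pi_k}b_k\le6M\lambda^2dL\le6\epsilon n$. Lemma 2 now gives (a), together with an episode $k$ for which $W_k\le C\epsilon$. Each bonus of that episode satisfies $M\mathbf E_\pi b\le C\epsilon+2G(\pi)$ for all $\pi$. Since $\Sigma\succeq\Sigma_k$, (1) yields (b).

For (c), put $\xi_k=y_k-F(\tau_k)$ and condition on the trajectories. By Hoeffding's inequality, each coordinate of $\Sigma^{-1/2}\sum_k\xi_k\phi_k$ has magnitude at most $\sqrt L$ with high probability. Let $\Delta=u-w_*$. First-order optimality of $u$ gives
$$\frac1\kappa\sum_k\langle\Delta,\phi_k\rangle^2\le\sum_k\big(\mu(\langle u,\phi_k\rangle)-F(\tau_k)\big)\langle\Delta,\phi_k\rangle\le\sum_k\xi_k\langle\Delta,\phi_k\rangle\le\sqrt{dL}\,\|\Delta\|_\Sigma .$$
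As $\|\Delta\|\le2B$, we get $\|\Delta\|_\Sigma^2\le4+\kappa\sqrt{dL}\|\Delta\|_\Sigma$. Hence $\|\Delta\|_\Sigma\le2+\kappa\sqrt{dL}\le\beta$. ∎

**Theorem 1.** *For suitable absolute constants, VertexRL runs in polynomial time and, with probability at least $1-\delta$,*
$$\mathrm{Reg}(K)=O\Big(L\sqrt{(\kappa^2d^3+SA)K}+L^3dS^2AH\Big).$$

See Appendix B for the proof. This answers the question of Sec. 1. However, the factor $d^{3/2}$ is not optimal, and $\kappa$ is exponential in $B$ for the logistic link. The next algorithm removes both losses from the leading term.

## 6 The GaussRL Algorithm

### 6.1 Algorithm overview

We now run the vertex stage at a resolution $t$ that does not shrink with $\epsilon$, so that its losses are of lower order. This determines the slope of $\mu$ on most trajectories of every good policy. A second stage then explores along Gaussian directions. These imitate the estimation error that its unread labels will produce.

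> **Algorithm 2: GaussRL.** Let $M=C_1L$ and $t=1/(400d^{5/2}L)$. Start with $f=0$. For $\epsilon=1,\frac12,\dots$, until $K$ episodes have been played:
> 1. Obtain $(\Sigma,u)$ from VertexStage$(C_2dM,\ \beta/t)$.
> 2. Set $\Lambda_1=\Sigma/\beta^2$ and $\mathcal T=\{\tau:\|\phi(\tau)\|_{\Lambda_1^{-1}}\le t\}$. Define
> $$\psi(\tau)=\sqrt{\mu'(\langle u,\phi(\tau)\rangle)}\;\phi(\tau),\qquad b_x(\tau)=\min\{1,\langle x,\psi(\tau)\rangle^2/\epsilon\}.$$
> 3. Run a stage of weight $M$ and length $n=\lceil n_0(M)+MmdL^2/\epsilon^2\rceil$. In episode $k$, draw $x_k\sim\mathcal N(0,\Lambda_k^{-1})$ and use $\mathcal B_k=\{b_{x_k}\}$. Then set $\Lambda_{k+1}=\Lambda_k+\mathbf 1\{\tau_k\in\mathcal T\}\psi(\tau_k)\psi(\tau_k)^\top$.
> 4. Using the episodes of step 3, let $\hat w$ minimize
> $$\mathcal L(v)=\sum_{k:\tau_k\in\mathcal T}\big[\nu(\langle v,\phi_k\rangle)-y_k\langle v,\phi_k\rangle\big]+\tfrac12\|v-u\|^2_{\Lambda_1}.$$
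> Set $f\leftarrow f_{\hat w,\epsilon}$.

The bonus $b_x$ depends on the two forms $\langle u,\phi\rangle$ and $\langle x,\phi\rangle$, with Lipschitz constants $1$ and $2/\sqrt\epsilon$. Lemma 3 therefore applies. Membership in $\mathcal T$ is tested only on observed trajectories and never enters the planning problem.

### 6.2 Regret

**Theorem 2.** *For suitable absolute constants, with probability at least $1-\delta$, GaussRL runs in polynomial time and*
$$\mathrm{Reg}(K)=O\Big(L^{3/2}\sqrt{(d\min\{d,H\}+SA)K}+L^6\big(\kappa^2d^8+dS^2AH\big)\Big).$$

Appendix C contains the proof. The theorem also applies to the model of [9, 19].

**Corollary 1.** *Suppose that the learner observes the trajectory and the sum of $H$ rewards in $[0,1]$, whose means given the trajectory are $r(s_h,a_h)$. Then regret $\tilde O(\sqrt{SAH^3K}+\mathrm{poly}(S,A,H))$ is achievable in polynomial time, even with step-dependent transitions.*

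*Proof.* Divide the sum by $H$. Take the identity link, $\phi_h(s,a)=\mathbf e_{(s,a)}/H$ and $w_*=r$. Then $d=SA$, $B=\sqrt{SA}$ and $\kappa=1$. Apply Theorem 2 with $O(SH)$ states and multiply by $H$. ∎

## 7 Lower Bound

The features span at most $SAH$ dimensions, so it suffices to consider $d\le SAH$.

**Theorem 3.** *Let $S\ge3$, $A\ge2$, $H\ge1+\log_2S$, $2\le d\le SAH$ and $K\ge d^2+SA$. For the logistic link with $B=1$, every learner has, on some instance,*
$$\mathbf E[\mathrm{Reg}(K)]=\Omega\Big(\sqrt{SAK}+\frac{\sqrt{d\min\{d,H\}K}}{\log S}\Big).$$

The proof, in Appendix D, embeds two standard bandit constructions.

## 8 Conclusions

With additive features, learning from one label per episode can be done in polynomial time at the minimax rate, up to logarithms and for large $K$. No explorability assumption is needed. The main step is to commit to one direction of uncertainty before each episode, which reduces a bonus on whole trajectories to running sums. We have not optimized the lower-order term $\kappa^2d^8$ or the degree of the running time, and both would need to improve for practical use.

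## References

[1] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

[2] A. Agarwal, D. Hsu, S. Kale, J. Langford, L. Li, R. Schapire. Taming the monster: A fast and simple algorithm for contextual bandits. ICML, 2014.

[3] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.

[4] M. G. Azar, I. Osband, R. Munos. Minimax regret bounds for reinforcement learning. ICML, 2017.

[5] A. Cassel, H. Luo, A. Rosenberg, D. Sotnikov. Near-optimal regret in linear MDPs with aggregate bandit feedback. ICML, 2024.

[6] N. Chatterji, A. Pacchiano, P. Bartlett, M. Jordan. On the theory of reinforcement learning with once-per-episode feedback. NeurIPS, 2021.

[7] V. Dani, T. Hayes, S. Kakade. Stochastic linear optimization under bandit feedback. COLT, 2008.

[8] Y. Du, A. Winnicki, G. Dalal, S. Mannor, R. Srikant. Reinforcement learning with segment feedback. ICML, 2025.

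[9] Y. Efroni, N. Merlis, S. Mannor. Reinforcement learning with trajectory feedback. AAAI, 2021.

[10] L. Faury, M. Abeille, C. Calauzènes, O. Fercoq. Improved optimistic algorithms for logistic bandits. ICML, 2020.

[11] L. Faury, M. Abeille, K.-S. Jun, C. Calauzènes. Jointly efficient and optimal algorithms for logistic bandits. AISTATS, 2022.

[12] A. Gopalan. Efficient randomized sampling for linear bandits with optimal minimax regret. arXiv:2612.40460.

[13] C. Kausik, M. Mutti, A. Pacchiano, A. Tewari. A theoretical framework for partially observed reward-states in RLHF. arXiv:2402.03282.

[14] S. Maniu, S. Ioannidis, B. Cautis. Bandits under the influence (extended version). arXiv:2009.10135.

[15] D. Simchi-Levi, Y. Xu. Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. arXiv:2003.12699.

[16] A. Wagenmaker, J. Katz-Samuels, K. Jamieson. Experimental design for regret minimization in linear bandits. arXiv:2011.00576.

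[17] R. Wu, W. Sun. Making RL with preference-based feedback efficient via randomization. ICLR, 2024.

[18] A. Yu. Zaitsev. On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. Probab. Theory Related Fields 74, 1987.

[19] Z. Zhang, Y. Chen, J. D. Lee, S. S. Du, R. Wang. Minimax optimal regret bound for reinforcement learning with trajectory feedback. ICML, 2025.

## A Proof of Lemma 2

Let $U_h\in[0,1]$ be the optimal value function under $P$ for the terminal reward $f$. It depends on the history only through the state and the running sum of $f$. Viewed as functions of the next state, the $U_{h+1}$ thus form a family of polynomial size, which is fixed before the stage begins.

**Concentration.** By Bernstein's inequality, the mean of $N$ i.i.d. variables in $[0,1]$ with variance $v$ deviates from its expectation by at most
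$$\sqrt{2vL/N}+L/N\le\theta v+2L/(\theta N)\qquad(0<\theta\le1),$$
except with probability $2e^{-L}$. Apply this to the first $N$ transitions from each pair $(s,a)$, for all $N\le nH$. Use $\theta=\epsilon$ for the family above, and $\theta=1/(4H)$ for indicators of next states. With high probability,
$$|(\hat P-P)U_{h+1}|\le\epsilon\,\mathrm{Var}_P(U_{h+1})+\frac{2L}{\epsilon N},\qquad|\hat P(s')-P(s')|\le\frac{P(s')}{4H}+\frac{8HL}N .$$

Fix an episode, any policy $\pi$ and any bonus $b$. Put $Y_h=\bar V_h-U_h$, so that $|Y_h|\le2M$. The two bounds give
$$|(\hat P-P)\bar V_{h+1}|\le r_h+\frac\gamma N,\qquad r_h:=\epsilon\,\mathrm{Var}_P(U_{h+1})+\frac{P|Y_{h+1}|}{4H}.$$
Let $\rho_h=\bar V_h-P\bar V_{h+1}$. Since $0\le\bar V\le1+M$, recursion (4) implies
$$-r_h\le\rho_h\le r_h+2\min\{M,\gamma/N(s_h,a_h)\}.\tag{5}$$
This also holds when $N=0$, reading $\gamma/0$ as $\infty$.

**One episode.** Write $G=G(\pi)$ and $\bar b=M\mathbf E_\pi b$. Let $\rho_h^\pm$ be the positive and negative parts of $\rho_h$, and set
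$$\rho^\pm=\mathbf E_\pi\sum_h\rho_h^\pm,\qquad r=\mathbf E_\pi\sum_hr_h,\qquad D=\mathbf E_\pi\sum_h\min\{M,\gamma/N(s_h,a_h)\}.$$
Let $g_h=U_h-PU_{h+1}\ge0$, so that $\mathbf E_\pi\sum_hg_h=G\le1$. We have $Y_h=PY_{h+1}+\rho_h-g_h$ and $Y_{H+1}=Mb$. Unrolling,
$$Y_1=\bar b-G+\rho^+-\rho^-,\qquad\mathbf E_\pi|Y_h|\le\bar b+G+\rho^++\rho^-\quad\text{for all }h.\tag{6}$$

Next, $\mathrm{Var}_P(U_{h+1})\le P(U_{h+1}^2)-U_h^2+2g_h$. The expected sum of these variances is therefore at most $1+2G\le3$. With (6), this gives $r\le3\epsilon+\frac14(\bar b+G+\rho^++\rho^-)$. By (5), $\rho^-\le r$ and $\rho^+\le r+2D$. Substituting these in turn,
$$\rho^-\le r\le4\epsilon+\tfrac13(\bar b+G+\rho^+),\qquad\rho^+\le6\epsilon+\tfrac12(\bar b+G)+3D .$$
Inserting them in (6),
$$\tfrac23(\bar b-2G)-4\epsilon\ \le\ \bar V_1-U_1\ \le\ \tfrac32\bar b-\tfrac12G+6\epsilon+3D .$$

Use the left inequality for the pair attaining $W_k$, and the right one for $(\pi_k,b_k)$. The latter maximizes $\bar V_1$ to within $\epsilon$, and $W_k\ge0$. Writing $D_k$ for its value of $D$, we obtain
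$$W_k+G(\pi_k)\le3M\mathbf E_{\pi_k}b_k+22\epsilon+6D_k .$$

**Summation.** Fix $(s,a)$. At most $2H$ visits occur in episodes that start with $N(s,a)<H$. For any later visit, say the $j$-th, the count in use is at least $j/2$. The realized sum of $\min\{M,\gamma/N\}$ over visits to this pair is thus at most $2HM+2\gamma L$. By (F1),
$$\sum_kD_k\le2SA(2HM+2\gamma L)+2MHL\le C\epsilon\,n_0(M).$$
Summing the bound for one episode over $k$ proves the lemma. ∎

## B Proof of Theorem 1

If the last phase is cut short, we analyze it as if it were completed. This can only increase the regret.

Suppose that a phase starts with an $\epsilon$-faithful surrogate. By Lemma 4(c) and $\mu'\le1$,
$$(\mu(\langle u,\phi\rangle)-F)^2/\epsilon\le\lambda^2\|\phi\|^2_{\Sigma^{-1}}\qquad\text{for }\lambda=\beta/\sqrt\epsilon .$$
For $C_1$ large, Lemma 4(b) gives (3). By Lemma 1 and induction, every phase starts with a faithful surrogate. Now (2) gives $R\le\epsilon+2G$. By Lemma 4(a), the regret of a phase is therefore at most $C\epsilon$ times its length.

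That length is $\Theta(p/\epsilon^2+q/\epsilon)$, where $p=L^2(\kappa^2d^3+SA)$ and $q=L^2dS^2AH$. A phase thus costs $O(p/\epsilon+q)$.

If the run ends in the first phase, the regret is at most $\min\{K,O(p+q)\}=O(\sqrt{pK}+q)$. Otherwise, the next-to-last phase was completed, so the final accuracy satisfies $1/\epsilon=O(\sqrt{K/p})$. There are at most $L$ phases. Summing the geometric series,
$$\mathrm{Reg}(K)=O(\sqrt{pK}+qL).\tag{7}$$
Finally, $\|u\|\le B$ and each vertex has norm at most $\lambda B$, so Lemma 3 bounds the running time. ∎

## C Proof of Theorem 2

The proof has three ingredients:

1. The second stage makes a typical Gaussian error harmless for all good policies at once.
2. The error of $\hat w$ is close to a sum of small independent vectors.
3. Such a sum can be compared with a Gaussian.

We start with the third, which rests on the following result.

**Zaitsev's inequality** ([18, Theorem 1.1], for bounded summands). *There is an absolute constant $c\ge1$ with the following property. Let $X$ be a sum of independent centered random vectors in $\mathbb R^d$, each of Euclidean norm at most $t$. Let $Z$ be a centered Gaussian with the same covariance. For every Borel set $E$, with $\eta$-neighbourhood $E^\eta$,*
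$$\Pr(X\in E)\le\Pr(Z\in E^\eta)+cd^{5/2}\exp\big(-\eta/(cd^{5/2}t)\big).$$

Call $\Psi:\mathbb R^d\to[0,\infty)$ *admissible* if it is continuous, even and subadditive, and $\Psi(x)\le\Psi(sx)\le s\Psi(x)$ for all $s\ge1$.

**Lemma 5.** *Let $\Psi$ be admissible, $\Lambda\succeq\Lambda'\succ0$ and $\sigma>0$. Suppose that $\mathbf E\Psi(x)\le\sigma$ for $x\sim\mathcal N(0,\Lambda'^{-1})$.*

*(a) For every $x$, $\Psi(x)\le7\sigma\max\{1,\|x\|_\Lambda\}$.*

*(b) Let $X$ be a sum of independent centered vectors of $\Lambda$-norm at most $t=1/(400d^{5/2}L)$, with $\mathrm{Cov}(X)\preceq\Lambda^{-1}$. Then $\Psi(X)\le C\sigma\sqrt L$, except with probability $O(e^{-L})$.*

*Proof.* Let $Z$ be any centered Gaussian with covariance at most $\Lambda^{-1}$. Choose an independent centered Gaussian $Z'$ such that $Z\pm Z'\sim\mathcal N(0,\Lambda'^{-1})$. Since $\Psi(Z)\le\Psi(2Z)\le\Psi(Z+Z')+\Psi(Z-Z')$,
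$$\mathbf E\Psi(Z)\le2\sigma.\tag{8}$$

(a) If $\|x\|_\Lambda\le1$, then $xx^\top\preceq\Lambda^{-1}$. Apply (8) to $Z=gx$, with $g$ a standard normal scalar. As $\Pr(|g|\ge1)>0.3$, we get $\Psi(x)\le7\sigma$. Larger $x$ follow by scaling.

(b) Let $Q=\mathrm{Cov}(X)^{1/2}$ and $Z=Qg$, with $g\sim\mathcal N(0,I)$. Note that $\|Qv\|_\Lambda\le\|v\|$ for all $v$. By (8), the set $\{g:\Psi(Qg)\le4\sigma\}$ has Gaussian measure at least $\frac12$. By Gaussian isoperimetry, $g$ lies within distance $\sqrt{2L}$ of this set, except with probability $e^{-L}$. On that event, (a) gives $\Psi(Z)\le\sigma':=4\sigma+7\sigma\sqrt{2L}$.

Apply Zaitsev's inequality in the norm $\|\cdot\|_\Lambda$, with $\eta=c$ and $E=\{\Psi>\sigma'+7c\sigma\}$. By (a) and subadditivity, $E^\eta\subseteq\{\Psi>\sigma'\}$. Hence $\Pr(X\in E)\le e^{-L}+cd^{5/2}e^{-400L}$. ∎

Now fix a phase of GaussRL that starts with an $\epsilon$-faithful surrogate.

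**The vertex stage.** Outside $\mathcal T$, we have $(\beta/t)\|\phi\|_{\Sigma^{-1}}>1$. For $C_2$ large, Lemma 4 therefore gives
$$\|u-w_*\|_{\Lambda_1}\le1,\qquad\Pr\nolimits_\pi(\tau\notin\mathcal T)\le\frac{\epsilon+G(\pi)}{6M}\quad\text{for all }\pi.\tag{9}$$

**Regret of the second stage.** With high probability, for all $k$ and all $\tau$,
$$\langle x_k,\psi(\tau)\rangle^2\le4mL\,\|\psi(\tau)\|^2_{\Lambda_k^{-1}}.$$
If $m=d$, this follows from $\|x_k\|^2_{\Lambda_k}\le2dL$. If $m=H$, each of the at most $(SA)^H\le e^{HL}$ feature vectors violates it with probability at most $2e^{-2HL}$.

On $\mathcal T$ we have $\|\psi\|_{\Lambda_k^{-1}}\le1$. So (F2) gives $\sum_{k:\tau_k\in\mathcal T}b_k(\tau_k)\le8mdL^2/\epsilon\le8\epsilon n/M$. Using (F1) on $\mathcal T$ and (9) outside it,
$$3M\sum_k\mathbf E_{\pi_k}b_k\le C\epsilon n+\tfrac12\sum_kG(\pi_k).$$
Lemma 2 then yields
$$\sum_k\big(W(b_{x_k})+G(\pi_k)\big)\le C\epsilon n.\tag{10}$$

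**Gaussian errors are harmless.** Define
$$\Psi(x)=\max_\pi\sqrt{\frac{\mathbf E_\pi b_x}{\epsilon+G(\pi)}} .$$
For each $\tau$, the map $x\mapsto\sqrt{b_x(\tau)}=\min\{1,|\langle x,\psi(\tau)\rangle|/\sqrt\epsilon\}$ is admissible. By Minkowski's inequality, so is $\Psi$. The definition of $W$ gives $M\Psi(x)^2\le2+W(b_x)/\epsilon$.

Apply (F1) to $W(b_{x_k})\in[0,M]$, conditioning just before $x_k$ is drawn. By (10) and $ML\le\epsilon n$, some episode $j$ satisfies $\mathbf E_{x\sim\mathcal N(0,\Lambda_j^{-1})}W(b_x)\le C\epsilon$. By Jensen's inequality, Lemma 5 applies with
$$\Lambda'=\Lambda_j,\qquad\Lambda=\Lambda_{n+1},\qquad\sigma=C/\sqrt M .$$
None of these objects depends on the labels of the second stage. From now on, we condition on everything up to the end of that stage except those labels.

**The estimation error.** Let $\chi=5\sqrt{dL}$, so that $\chi^2t\le1/16$. Consider the ball $\mathcal V=\{v:\|v-w_*\|_\Lambda\le3\chi\}$. For $v\in\mathcal V$ and $\tau\in\mathcal T$, (9) gives
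$$|\langle v-u,\phi(\tau)\rangle|\le(3\chi+1)t\le\frac1{4\chi}.$$
Since $\ln\mu'$ is $1$-Lipschitz,
$$\left|\frac{\mu'(\langle v,\phi(\tau)\rangle)}{\mu'(\langle u,\phi(\tau)\rangle)}-1\right|\le\frac1{2\chi}\le\frac1{10}\qquad(v\in\mathcal V,\ \tau\in\mathcal T).\tag{11}$$
On $\mathcal V$, the Hessian of $\mathcal L$ therefore lies between $(1-\frac1{2\chi})\Lambda$ and $(1+\frac1{2\chi})\Lambda$.

With $\xi_k=y_k-F(\tau_k)$, write $-\nabla\mathcal L(w_*)=\Lambda(X+x_0)$, where
$$X=\sum_{k:\tau_k\in\mathcal T}\xi_k\Lambda^{-1}\phi_k,\qquad x_0=\Lambda^{-1}\Lambda_1(u-w_*).$$
By (9), $\|x_0\|_\Lambda\le1$. The summands of $X$ are independent and centered, with $\Lambda$-norm at most $t$. The variance assumption and (11) give $\mathrm{Cov}(X)\preceq4\Lambda^{-1}$. By Bernstein's inequality, each coordinate of $\Lambda^{1/2}X$ has magnitude at most $\sqrt{8L}+tL\le4\sqrt L$ with high probability. Hence $\|X+x_0\|_\Lambda\le\chi$.

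On the boundary of $\mathcal V$, it follows that
$$\mathcal L(v)-\mathcal L(w_*)\ge-3\chi^2+\tfrac12\cdot\tfrac9{10}\cdot9\chi^2>0 .$$
By convexity, $\hat w\in\mathcal V$. Let $\Delta=\hat w-w_*$, and let $\bar\Lambda$ be the average Hessian on the segment from $w_*$ to $\hat w$. Then $\bar\Lambda\Delta=\Lambda(X+x_0)$, so
$$\|\Delta-X\|_\Lambda\le\|x_0\|_\Lambda+\|(\Lambda-\bar\Lambda)\Delta\|_{\Lambda^{-1}}\le1+\frac{3\chi}{2\chi}\le3 .$$
Apply Lemma 5(b) to $X/2$ and Lemma 5(a) to $\Delta-X$. With high probability, $\Psi(\Delta)^2\le CL/M$.

**The next surrogate.** On $\mathcal T$, (11) and $\mu'\le1$ give $|\mu(\langle\hat w,\phi\rangle)-F|\le2|\langle\Delta,\psi\rangle|$. The left side of (3), for $v=\hat w$, is thus at most
$$\Pr\nolimits_\pi(\tau\notin\mathcal T)+4\,\mathbf E_\pi b_\Delta\le\Big(\frac1{6M}+4\Psi(\Delta)^2\Big)(\epsilon+G(\pi))\le\frac C{C_1}(\epsilon+G(\pi)).$$
For $C_1$ large, Lemma 1 shows that the next surrogate is $\epsilon/2$-faithful.

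Moreover, $\Lambda_k\succeq I/(B\beta)^2$ for all $k$. So $\hat w$ and, with high probability, all $x_k$ have polynomially bounded norm. The induction can therefore continue, and Lemma 3 bounds the running time.

**Total regret.** By (2), Lemma 4(a) and (10), each phase costs at most $C\epsilon$ times its length. That length is $\Theta(p/\epsilon^2+q/\epsilon)$, with
$$p=L^3md+L^2SA,\qquad q=L^5\kappa^2d^8+L^3dS^2AH .$$
The summation that led to (7) completes the proof. ∎

## D Proof of Theorem 3

Take the largest complete binary tree with at most $S-2$ nodes, rooted at the initial state. At an internal node, the first action moves left and all others move right. The tree has at least $S/4$ leaves. Let $J\ge\max\{2,SA/4\}$ be the number of leaf–action pairs. Choosing one of them takes $h_0\le\log_2S$ steps. We prove the two terms on separate instances.

**Unknown transitions.** Each leaf–action pair leads to a good or a bad absorbing state, with unknown probabilities. The only nonzero feature is $\phi_H(\text{good},\cdot)=\mathbf e_1$, and $w_*=\mathbf e_1$ is known. This is a $J$-armed Bernoulli bandit whose gaps are scaled by $\mu(1)-\mu(0)$. Since $K\ge J$, its minimax regret is $\Omega(\sqrt{JK})$ [3, proof of Theorem 5.1].

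**Unknown parameter.** Now every leaf returns to the root, so an episode consists of blocks of $h_0$ steps. Let
$$\ell=\min\{\lfloor H/h_0\rfloor,\lfloor d/2\rfloor\},\qquad q=\min\{J,\lfloor d/\ell\rfloor\}\ge2,\qquad\eta=\sqrt{q/K}.$$
At the last step of block $i\le\ell$, leaf–action pair $j\le q$ has feature $\mathbf e_{(i,j)}/\sqrt\ell$. All other features vanish. Draw $\theta$ uniformly from $\{1,\dots,q\}^\ell$, and set $w_*=\eta\sqrt\ell\sum_i\mathbf e_{(i,\theta_i)}$.

Since $\ell^2q\le d^2\le K$, we have $\|w_*\|=\eta\ell\le1$. The score $\langle w_*,\phi\rangle\in[0,1]$ is $\eta$ times the number of blocks $i$ in which $\theta_i$ is chosen. As $\mu'\ge1/6$ on $[0,1]$, each miss costs at least $\eta/6$.

Fix a block $i$ and the other coordinates of $\theta$. Let $\mathbf E_j$ refer to $\theta_i=j$, and $\mathbf E_0$ to the instance in which block $i$ of $w_*$ is zero. Let $N_j$ count the episodes that choose pair $j$ in block $i$. Logistic labels whose scores differ by $\eta$ have KL divergence at most $\eta^2/8$. By the chain rule and Pinsker's inequality,
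$$\mathbf E_jN_j\le\mathbf E_0N_j+\frac{K\eta}4\sqrt{\mathbf E_0N_j}.$$
By Jensen's inequality, the average of the right side over $j$ is at most $K/q+K/4\le3K/4$. Each block is therefore missed at least $K/4$ times in expectation. The expected regret is at least $\ell\eta K/24=\sqrt{\ell^2qK}/24$.

If $\ell=\lfloor d/2\rfloor$, then $\ell^2q=\Omega(d^2)$. Otherwise $\ell=\Omega(H/h_0)$, and $\ell q=\Omega(\min\{\ell J,d\})=\Omega(d/h_0)$ because $d\le SAH$. In both cases $\ell^2q=\Omega(dm/h_0^2)$, which gives the second term. ∎
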